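\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\blacksquare$\medskip}
\newenvironment{result}[1]{\medskip\noindent{\bf Result #1}:}{\medskip}
\newtheorem{lemma}{Lemma}
\newcommand{\Ver}{\mathrm{Ver}}
\newcommand{\Des}{\mathrm{Des}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\begin{center}
{\large \bf Teams of Typical Simple Agents: \\
Verification is PSPACE-Complete for Almost All \\
Controllers of Large Sensing Radius}

\vspace*{0.2in}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}:
Verifying and designing teams of simple reflex agents is known to be
intractable, but the known proofs use controllers built for the purpose. We
show that, for synchronous robots on a grid with large sensing radius $r$,
almost any controller will do. The fraction of memoryless controllers for
which verification of homogeneous teams in blank environments is not
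PSPACE-complete is $2^{-2^{\Theta(r^2)}}$. Here the controller is fixed and
the starting positions are worst-case. For almost every pair of such
controllers, it is NP-complete to decide whether they can be assigned to
given starting squares so that a task is completed on time. In contrast,
homogeneous teams that descend a fixed distance-dependent potential can always
be verified in polynomial time. One differing robot typically removes this
guarantee. If two bounded potentials of range $R$ receive independent Gaussian
noise of fixed variance, then with probability at least
$1-\exp(-R^{2-o(1)})$ verification is PSPACE-complete for teams in which one
robot uses the second potential and all others use the first.
\end{quote}

\section{Introduction}

Wareham \cite{War22} showed that team verification and design are hard even
for agents that have no memory and never alter their environment. In
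particular, verification is NP-hard for homogeneous teams, and time-bounded
design from a library of controllers is tractable for one type of agent but
NP-hard for two. He concluded that efficient algorithms will need further
restrictions on teams, agents, environments or tasks.

The controllers in these proofs are supplied by the reductions. In the
verification proof, for instance, the controller contains the formula whose
satisfiability is in question. Purpose-built controllers also underlie the
related hardness results in \cite{War19,WV18,WV22}, which include a robot that
simulates a Turing machine by rewriting squares, and the simulation of Turing
machines by oblivious robots in \cite{DFSV}. A designer might therefore hope
that hard controllers are rare, and that fixing any ordinary controller is a
sufficient restriction.

In this paper we show that the lower bounds extend to nearly every individual
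controller once the sensing radius is large, even in environments with no
obstacles or markings. Verification is PSPACE-complete for all but a doubly
exponentially small fraction of controllers (Result A), and time-bounded design
is NP-complete for almost every fixed library of two controllers (Result B).
We then turn to potential-field control \cite{Kha86,RW99}, a standard kind of
reflex control. In a grid version of it, every homogeneous team can be verified
in polynomial time (Result C). Yet for randomly perturbed potentials of large
range, a single robot with a different perturbation makes verification
PSPACE-complete with high probability (Result D).

Two lines of earlier work contribute ideas. Theyssier \cite{The05} and Boyer
and Theyssier \cite{BT09} proved that almost all cellular automata in certain
restricted families are universal, by giving a random rule many independent
chances to contain a simulation. We use the same strategy.\footnote{
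The density of universality among all cellular automata is left open in
\cite{BT09}, and we do not settle it. We can treat all robot controllers
because an empty square executes no rule, so a sparse pattern constrains few
entries of the controller.}
Result C adapts the energy argument for symmetric threshold networks
\cite{GFP85,GO80,PS83}. Such networks can perform polynomial-space computations
if they have exponentially large weights \cite{Orp96} or are updated on a
non-parallel schedule \cite{GMST16,RT21}. Synchronous robots with fixed
controllers have neither resource. The proof of Result D borrows from
\cite{Orp96} the idea of driving symmetric circuitry by a strong clock, but it
must derive all its clocks from one robot through bounded local interactions.

\section{Methods}

We work in the model of \cite{War22}, with one state per robot ($|Q|=1$) and no
environmental changes ($\#_{ec}=0$). The parts of it that we need are as follows.

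\begin{itemize}
\item {\bf Environments}: An environment $E$ is a finite rectangular grid of
freespaces and obstacles, given square by square. It is {\bf blank} if all its
squares are freespaces of one type.

\item {\bf Robots}: In each timestep a robot senses the squares within
Manhattan distance $r$, and then stays or moves one square north, south, east
or west. We consider two kinds of controller, both of which are single-state
finite-state robots in the sense of \cite{War22}.

In a blank environment, the {\bf view} of a robot is the set of relative
positions within distance $r$ that hold other robots. A {\bf table controller}
of radius $r$ is any map from the $2^{2r(r+1)}$ views to the five
moves.\footnote{Squares beyond the edge count as unoccupied. This convention
plays no part in our reductions, where no robot comes within distance $r$ of
the edge.}
An {\bf $\varepsilon$-perturbation} of a table is obtained by replacing each
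entry, independently with probability $\varepsilon$, by a uniformly random
move. A $1$-perturbation is a uniformly random table.

A {\bf potential} of range $R$ is a real function $V$ on
$\{0,1,\ldots,R^2\}$, taken to be zero on larger arguments. A robot with the
{\bf potential-field controller} $\kappa_V$ has as {\bf candidates} its own
square and the adjacent freespaces. It moves to the candidate $y$ that minimizes
\[
\Phi(y)=\sum_{\text{other robots }j}V(|y-x_j|^2)
        +\sum_{\text{obstacles }o}U(|y-o|^2).
\]
Here $x_j$ is the current position of robot $j$, $|\cdot|$ is the Euclidean
norm, and $U$ is any fixed potential. Ties are resolved in the order stay,
south, west, east, north. We omit $U$ from the notation, as it has no effect in
blank environments.

\item {\bf Robot teams}: The robots of a team $T$ start on distinct freespaces
and move synchronously. The run ends if two robots try to occupy one square, or
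if a robot tries to enter an obstacle or leave $E$. The number of different
controllers in $T$ is $h$.

\item {\bf Tasks}: A task is given by one target square. It is performed if
some robot occupies that square at some timestep of the run.
\end{itemize}

\noindent
Our problems are the special cases of TeamEnvVer and of the decision version of
TeamDesLS \cite{War22} in which the controllers $\kappa$ and $\kappa'$ are
fixed beforehand.

\medskip\noindent
{\sc Verification for controller $\kappa$} ($\Ver(\kappa)$) \\
{\em Input}: A blank environment $E$, initial positions for a team of robots
with controller $\kappa$, and a target square. \\
{\em Question}: Does the team perform the task?

\medskip\noindent
Problem $\Ver_1(\kappa,\kappa')$ is the same, except that exactly one specified
robot has controller $\kappa'$.

\medskip\noindent
{\sc Team design from library $\{\kappa,\kappa'\}$} ($\Des(\kappa,\kappa')$) \\
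{\em Input}: A blank environment $E$, a set $E_I$ of squares, and a target
square. \\
{\em Question}: Can a robot with controller $\kappa$ or $\kappa'$ be placed on
each square of $E_I$, with both controllers used, so that the team performs the
task?

\medskip\noindent
The designer thus chooses which controller starts where, as in the proof of
\cite[Result D]{War22}, and $E_I$ need not be connected. Problem
$\Des_{res}(\kappa,\kappa')$ adds the completability restriction of
\cite{War22,WV18}: the task must be performed within $c_1(|E|+1)^{c_2}$
timesteps, where $c_1,c_2\geq1$ are any fixed integers.

\section{Results}

Completeness is meant under logarithmic-space many-one reductions. The proofs
are in the appendix. We begin with verification.

\begin{result}{A}
For each $\varepsilon\in(0,1]$ there is an $\alpha>0$ such that the following
holds for all sufficiently large $r$. If $\kappa$ is an
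$\varepsilon$-perturbation of any table controller of radius $r$, then with
probability at least $1-2^{-2^{\alpha r^2}}$, $\Ver(\kappa)$ is
PSPACE-complete, and remains so however up to $2^{\alpha r^2}$ entries of
$\kappa$ are rewritten. The fraction of all table controllers of radius $r$ for
which $\Ver(\kappa)$ is not PSPACE-complete is $2^{-2^{\Theta(r^2)}}$.
\end{result}

\noindent
This strengthens \cite[Result A]{War22} for $h=1$, $|Q|=1$ and $\#_{ec}=0$. The
complexity class cannot be raised, and the exceptional fraction is determined
up to the constant in the top exponent. The lower bound for design with $h=2$
\cite[Result D]{War22} is equally widespread.

\begin{result}{B}
For each $\varepsilon\in(0,1]$ there is an $\alpha>0$ such that the following
holds for all sufficiently large $r$. If $\kappa$ and $\kappa'$ are independent
$\varepsilon$-perturbations of any two table controllers of radius $r$, then
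$\Des_{res}(\kappa,\kappa')$ is NP-complete with probability at least
$1-2^{-2^{\alpha r^2}}$.
\end{result}

\noindent
A tractable class of controllers must therefore be very special.
Potential-field controllers form such a class, because any two robots with the
same potential act on each other reciprocally.

\begin{result}{C}
Fix a potential-field controller. In any environment with $a$ columns and $b$
rows, with or without obstacles, the run of a homogeneous team $T$ either ends
or becomes periodic with period at most two within $O(|T|(a+b))$ timesteps.
Hence verification of such teams, and team design with $h=1$ from any fixed
finite library of such controllers, take polynomial time without any
completability restriction.
\end{result}

\noindent
Reciprocity can fail if one robot uses a different potential. Although that
robot influences only a bounded number of others at a time, this is typically
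enough.

\begin{result}{D}
Fix $\sigma>0$. Let $V_0$ and $W_0$ be potentials of range $R$ with values in
$[-1,1]$, and obtain $V$ and $W$ by adding independent $N(0,\sigma^2)$ noise to
every entry. With probability at least $1-\exp(-R^{2-o(1)})$ as $R\to\infty$,
\begin{enumerate}
\item $\Ver_1(\kappa_V,\kappa_W)$ and $\Des(\kappa_V,\kappa_W)$ are
PSPACE-complete; and
\item there are arbitrarily large instances of $\Ver_1(\kappa_V,\kappa_W)$ with
$|E|=O(|T|)$ in which the target is reached, but only after $2^{\Omega(|T|)}$
timesteps.
\end{enumerate}
Statements (1) and (2) also hold for a fixed pair of integer-valued potentials
that differ in exactly one entry.
\end{result}

\noindent
We may take $V_0=W_0$, so that the two controllers are independently
miscalibrated copies of one design. Each alone is easy to verify by Result C.

\section{Discussion}

Results A and B show that fixing the controllers and removing all structure
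from the environment almost never gives tractability when the sensing radius is
large (assuming P $\neq$ NP). All information in our reductions is carried by
the sensed positions of other robots. This supports the suggestion in
\cite{War22} that agent-based stigmergy can take the place of environmental
modification.

Results C and D give a counterpart for verification of the boundary between
$h=1$ and $h=2$ that \cite{War22} found for design. For typical potential-field
controllers of large range, the boundary separates polynomial time from
PSPACE-completeness, and it is crossed by the first robot of a second type.

These results have three limitations. First, they are asymptotic in the sensing
range, and the ranges that our proofs require are far beyond those of real
robots. Second, the controllers are random but the starting positions are
chosen with knowledge of them, so nothing follows about random starting
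positions. Third, Result D exploits variation of the potential from one
distance to the next, and does not decide the complexity of any particular
smooth force law. It would be of interest to know whether one differing robot
still suffices when both potentials are monotone in the distance.

\newpage
\appendix

\section{Proofs of Results}

Our reductions are from 3SAT and from the following problem.

\medskip\noindent
{\sc Linear space acceptance for $M$} \cite[Section 7.4]{GJ79} \\
{\em Input}: A word of length $n\geq2$, including its two endmarkers. \\
{\em Question}: Does $M$ accept the word?

\medskip\noindent
Here $M$ is a fixed deterministic one-tape Turing machine that starts on cell
$1$ and never leaves cells $1,\ldots,n$. It moves its head at every step, and
accepts by halting on cell $1$ in state $q_{acc}$. We choose $M$ so that the
problem is PSPACE-complete, for example by having it evaluate padded quantified
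Boolean formulas.

We write $[A]$ for $1$ if statement $A$ is true and $0$ otherwise, and
$\ee=(1,0)$. Three standard facts are used.
\begin{itemize}
\item A sum of independent indicator variables with mean at least $X$ is less
than $X/2$ with probability at most $e^{-X/8}$ (Chernoff's bound \cite{MR95}).
\item A nonzero polynomial of degree at most two vanishes with probability at
most $2/s$ when its variables are drawn independently and uniformly from a set
of $s$ numbers (the Schwartz--Zippel lemma \cite{MR95}).
\item For each $\beta>0$, the number of points of $\mathbb{Z}^2$ of squared
norm $d\geq1$ is $O(d^\beta)$ \cite[Chapter XVIII]{HW79}.
\end{itemize}

\begin{lemma}\label{LemUpper}
For fixed controllers, $\Ver$, $\Ver_1$ and $\Des$ are in PSPACE, and
$\Des_{res}$ is in NP.
\end{lemma}

\begin{proof}
A team has at most $|E|^{|T|}$ positionings, so it is enough to simulate that
many timesteps. This takes polynomial space. For $\Des$, try all assignments of
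controllers in turn. For $\Des_{res}$, guess an assignment and simulate it up
to the time bound.
\end{proof}

For Results A and B, we arrange the robots in a row of blocks and decorate
every block with the same pattern of stationary robots. Different patterns use
disjoint parts of the controller's table. Adding a robot to the pattern costs a
constant factor in the probability that a random table behaves as required.
While the pattern is sparse, it gains a larger factor in the number of patterns.

A {\bf chain} is a sequence of $n$ words in $\{0,1\}^\nu$. A {\bf chain rule}
$f$ replaces all words simultaneously, each by a fixed function of itself and
its two neighbours. A missing neighbour is represented by a special symbol.

Fix $\nu$, let $P=\lfloor r/4\rfloor$, and assume $P\geq\max(2\nu,3)$. A
{\bf pattern} is a set $D\subseteq\{0,\ldots,P-1\}\times\{2,\ldots,P-1\}$. The
{\bf $D$-encoding} of a chain has, for each $k=1,\ldots,n$, a block consisting of
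\begin{enumerate}
\item a marker robot at $(kP,0)$;
\item for $0\leq i<\nu$, a bit robot at $(kP+2i+x,1)$, where $x$ is bit $i$ of
word $k$; and
\item a robot at each point of $(kP,0)+D$.
\end{enumerate}
The environment is a blank rectangle with a margin of $r+1$ squares around
these $P\times P$ blocks. The move that {\bf $f$ requires} of a bit robot is
the one that takes it to the square representing the new value of its bit. All
other robots are required to stay. Each bit robot has two squares of its own,
so required moves cause no collisions.

\begin{lemma}\label{LemViews}
Let $\mathcal{V}_D$ be the set of views that occur in $D$-encodings of chains
of any length, and let $K=(2^\nu+1)^{11}$. Then
$|\mathcal{V}_D|\leq K(|D|+2\nu+1)$, and the sets $\mathcal{V}_D$ are pairwise
disjoint. For each chain rule $f$, the move that $f$ requires of a robot is
determined by its view.
\end{lemma}

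\begin{proof}
Consider a robot in block $k$. It sees all of blocks $k-1$, $k$ and $k+1$, since
$3P\leq r$. It sees nothing outside blocks $k-5,\ldots,k+5$, since
$5P+1>4P+3\geq r$. Given $D$, its view is determined by its position within its
block and by the word in, or absence of, each of these eleven blocks. This
gives the bound.

Among the robot itself and those it sees, the southmost ones are markers. The
eastmost of these markers that is not east of the robot is the marker of block
$k$. The view therefore determines the robot's position within its block,
without knowledge of $D$. It then determines $D$, which bit (if any) the robot
represents, and the word in, or absence of, each of blocks $k-1$, $k$ and
$k+1$. The remaining claims follow.
\end{proof}

Say that a table {\bf implements $f$ on $D$} if it assigns the move required by
$f$ to every view in $\mathcal{V}_D$.

\begin{lemma}\label{LemPlant}
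Fix $\varepsilon\in(0,1]$ and chain rules $f,f'$ on $\nu$-bit words. There is
an $\alpha>0$ such that the following holds for all sufficiently large $r$. If
$\kappa,\kappa'$ are independent $\varepsilon$-perturbations of any two tables
of radius $r$, then with probability at least $1-2^{-2^{\alpha r^2}}$ there are
more than $2^{\alpha r^2}$ patterns on which $\kappa$ implements $f$ and
$\kappa'$ implements $f'$.
\end{lemma}

\begin{proof}
Put $\lambda=(5/\varepsilon)^{2K}$ and
$\mu=\lfloor P(P-2)/(2\lambda)\rfloor=\Theta(r^2)$. The number of patterns of
size $\mu$ is
\[
\binom{P(P-2)}{\mu}\geq\left(\frac{P(P-2)}{\mu}\right)^{\mu}\geq(2\lambda)^\mu .
\]
Each table entry independently equals any specified move with probability at
least $\varepsilon/5$. By Lemma \ref{LemViews}, each of these patterns succeeds
with probability at least $\lambda^{-(\mu+2\nu+1)}$, and different patterns
succeed independently. The expected number of successes is therefore at least
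$2^\mu\lambda^{-(2\nu+1)}=2^{\Omega(r^2)}$. Chernoff's bound completes the
proof.
\end{proof}

\begin{result}{A}
For fixed $\varepsilon$, some $\alpha>0$ and all large $r$, with probability at
least $1-2^{-2^{\alpha r^2}}$ verification is PSPACE-complete for an
$\varepsilon$-perturbation $\kappa$ and for all tables that differ from it in
at most $2^{\alpha r^2}$ entries. The fraction of tables for which it is not
PSPACE-complete is $2^{-2^{\Theta(r^2)}}$.
\end{result}

\begin{proof}
Represent a configuration of $M$ by a chain whose $k$th word records the symbol
in cell $k$ and, if the head is there, the state. Include an acceptance bit
that is $1$ exactly when the head is on that cell in state $q_{acc}$. There is
a chain rule $f$ that performs one step of $M$ and leaves halted configurations
unchanged.

Suppose that $\kappa$ implements $f$ on some $D$. Map an input of $M$ to the
$D$-encoding of the initial configuration. Take as target the square that
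represents value $1$ of the acceptance bit in block $1$. By induction, the
positioning at time $t$ encodes the configuration after $t$ steps, so the
target is reached if and only if $M$ accepts. As $r$ and $D$ are fixed along
with $\kappa$, the map is computable in logarithmic space. With Lemma
\ref{LemUpper}, this shows that $\Ver(\kappa)$ is PSPACE-complete.

Lemma \ref{LemPlant}, with $f'=f$ and $\kappa'$ ignored, gives more than
$2^{\alpha r^2}$ suitable patterns with the stated probability. Rewriting one
entry spoils at most one of them, since the sets $\mathcal{V}_D$ are disjoint.
This proves the first claim.

Taking $\varepsilon=1$ bounds the exceptional fraction from above. For the
lower bound, consider the table that always stays. Its verification problem is
in logarithmic space, and so is not PSPACE-complete by the space hierarchy
theorem. The fraction is thus at least $5^{-2^{2r(r+1)}}$.
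\end{proof}

For design, we let the two controllers disagree only about the initial choice
of a certificate.

\begin{result}{B}
For fixed $\varepsilon$, some $\alpha>0$ and all large $r$, if $\kappa,\kappa'$
are independent $\varepsilon$-perturbations then $\Des_{res}(\kappa,\kappa')$
is NP-complete with probability at least $1-2^{-2^{\alpha r^2}}$.
\end{result}

\begin{proof}
Let $M'$ be a deterministic one-tape machine with an extra read-only track of
certificate bits. It checks whether that track begins with a satisfying
assignment for a given 3SAT formula, in time polynomial in the length of the
formula, and it accepts on cell $1$. Represent its configurations by chains as
above, adding a flag bit to each word. For $b\in\{0,1\}$ define a chain rule
$f_b$ as follows. If the flag of a word is $0$, then $f_b$ sets the flag to $1$
and the certificate bit to $b$, and keeps the other bits. If the flag is $1$,
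both rules update the word by one step of $M'$.

By Lemma \ref{LemPlant}, with the stated probability there is a pattern $D$ on
which $\kappa$ implements $f_0$ and $\kappa'$ implements $f_1$. Given a
formula, pad it with blanks to a polynomial length $n$ that exceeds the running
time of $M'$. Let $E_I$ be the $D$-encoding of the initial configuration with
all flags and certificate bits $0$, and choose the target as before.

Under any assignment of controllers, the first timestep writes the certificate
specified by the controllers of the certificate-bit robots. The team then
simulates $M'$ on that certificate. Every certificate arises from some
assignment, and we can ensure that both controllers are used by giving them to
two markers. If the formula is satisfiable, some assignment therefore reaches
the target within $n\leq|E|$ timesteps. Otherwise no assignment ever reaches
it. Membership in NP is given by Lemma \ref{LemUpper}.
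\end{proof}

The next proof uses an energy defined on two consecutive positionings, as is
done for threshold networks in \cite{GFP85}.

\begin{result}{C}
For a fixed potential-field controller, the run of a homogeneous team $T$ in an
$a\times b$ environment ends or attains period at most two within
$O(|T|(a+b))$ timesteps. Verification, and design with $h=1$ from a fixed
finite library of such controllers, take polynomial time.
\end{result}

\begin{proof}
A robot has finitely many possible surroundings. Hence there is a $\gamma>0$
such that the values of $\Phi$ at two candidates are always either equal or at
least $6\gamma$ apart. For a robot at $x$, add
$\gamma(3[y\neq x]+y^{(1)}+2y^{(2)})$ to the value of each candidate
$y=(y^{(1)},y^{(2)})$. Relative to staying, this adds $\gamma$, $2\gamma$,
$4\gamma$ and $5\gamma$ to the moves south, west, east and north. In the
modified values, the chosen candidate thus beats every other by at least
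$\gamma$.

Let $G(y)=\sum_oU(|y-o|^2)+\gamma(y^{(1)}+2y^{(2)})$. For positionings
$x=(x_i)$ and $y=(y_i)$ of the team, put
\[
H(x,y)=\sum_i\sum_{j\neq i}V(|y_i-x_j|^2)
       +\sum_i\bigl(G(x_i)+G(y_i)+3\gamma[x_i\neq y_i]\bigr).
\]
Then $H(x,y)=H(y,x)$. Moreover, apart from a term that depends only on $x$,
$H(x,y)$ is the sum over $i$ of the modified value of $y_i$ for robot $i$ in
positioning $x$.

Let $x(t)$ be the positioning at time $t$. Each $x_i(t-1)$ is a candidate for
robot $i$ at time $t$. So if the run continues and $x(t+1)\neq x(t-1)$, then
\[
H(x(t),x(t+1))\leq H(x(t),x(t-1))-\gamma=H(x(t-1),x(t))-\gamma .
\]
Only boundedly many robots and obstacles are in range of any square, so
$|H|=O(|T|(a+b))$. Within $O(|T|(a+b))$ timesteps, then, the run ends or
$x(t+1)=x(t-1)$. In the latter case it has period at most two from then on.
Verification is done by simulation, and design by verifying each member of the
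library.
\end{proof}

The proof of Result D has three stages. We build a threshold network that
simulates $M$ (Lemmas \ref{LemLogic} and \ref{LemGear}). We realize it with
robots (Lemma \ref{LemEmbed}). Finally we show that random potentials have many
independent chances to contain such a realization (Lemma \ref{LemLayouts}).

Each node $i$ of the network has a value $x_i\in\{0,1\}$, and we write
$\bar x_i=x_i-\frac12$. Its {\bf field} is an affine function
$F(x_i)=b_i+\sum_jw_{ij}\bar x_j$, with bias $b_i$ and weights $w_{ij}$. At
each timestep every node becomes $1$ if its field is positive and $0$
otherwise. We identify nodes with their values.

Let $m=69$. The nodes form blocks $0,\ldots,n$. Every block $k$ has a
{\bf clock} of two nodes $z^k_0,z^k_1$. The clock of block $0$ is the
{\bf motor}. Each block $k\geq1$ also has
\begin{enumerate}
\item a {\bf ring} of nodes $s^k_0,\ldots,s^k_{2m-1}$;
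\item a {\bf storage node} $p^k_a$ for each tape symbol $a$ of $M$, and $p^k_q$
for each state $q$; and
\item a {\bf trigger} $u^k_\tau$ and a {\bf writer} $v^k_\tau$ for each
transition $\tau$ of $M$.
\end{enumerate}
Clock and ring subscripts are extended to all integers by
$\bar z^k_{j+2}=-\bar z^k_j$ and $\bar s^k_{j+2m}=-\bar s^k_j$, as in a
twisted-ring (Johnson) counter. The storage nodes {\bf encode} a configuration
of $M$ if $p^k_a=1$ exactly when cell $k$ holds $a$, and $p^k_q=1$ exactly when
the head is on cell $k$ in state $q$.

Suppose that $\tau$ applies to state $q$ and symbol $a$, enters state $q'$,
writes $a'$, and moves by $d=\pm1$. We say that $u^k_\tau$ {\bf reads} $p^k_q$
and $p^k_a$. Let $\chi(v^k_\tau,p)$ be $-1$ for $p=p^k_q$ and $+1$ for
$p=p^{k+d}_{q'}$. If $a'\neq a$, let it also be $-1$ for $p=p^k_a$ and $+1$ for
$p=p^k_{a'}$. It is $0$ for all other storage nodes $p$.

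The fields depend on two signs $\theta_0,\theta_1\in\{-1,+1\}$. For $k\geq1$,
$0\leq j<2m$ and $i\in\{0,1\}$, they are
\begin{align}
F(z^0_i)&=5\theta_i\bar z^0_{1-i}+\Lambda^0_i, \label{Fmotor}\\
F(s^k_j)&=2(\bar s^k_{j-1}+\bar s^k_{j+1}+\bar z^{k-1}_j)
          +\bar z^k_{\lfloor j/m\rfloor}, \label{Fring}\\
F(z^k_i)&=\sum_{l=im}^{im+m-1}\bar s^k_l+34\bar z^k_i+\Lambda^k_i,
          \label{Fclock}\\
F(u^k_\tau)&=p^k_q+p^k_a-\tfrac32+13v^k_\tau+14(z^k_0-1)
          -\sum_{l=k\pm1}\sum_{\tau'}(u^l_{\tau'}+v^l_{\tau'}), \label{Fu}\\
F(v^k_\tau)&=13\bar u^k_\tau+3\sum_p\chi(v^k_\tau,p)\,p
          -\sum_{l=k\pm1}\sum_{\tau'}u^l_{\tau'}, \label{Fv}\\
F(p)&=3\bar p+\sum_{u\text{ reads }p}u+3\sum_v\chi(v,p)\,v, \label{Fp}
\end{align}
where, for $k\geq0$,
\[
\Lambda^k_i=2\sum_{l=0}^{m-1}(-1)^l\,\bar s^{k+1}_{2l+i}
            +14[i=0]\sum_\tau u^k_\tau .
\]
Terms that refer to nonexistent nodes are omitted. Comparing coefficients shows
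that all weights are integers and that $w_{ij}=w_{ji}$, except possibly between
the two motor nodes. Nonzero weights join only nodes in the same or adjacent
blocks. Every field lies in $\mathbb{Z}+\frac12$, so none is ever zero.

Initially the storage nodes encode the initial configuration of $M$, and all
other nodes are $0$.

\begin{lemma}\label{LemLogic}
Whatever values the clocks take, at every timestep at most one trigger is $1$
and the storage nodes encode a configuration in the computation of $M$. Suppose
in addition that each $z^k_0$ is infinitely often $1$, and infinitely often $0$
at two consecutive timesteps. Then every configuration in the computation is
eventually encoded.
\end{lemma}

\begin{proof}
Suppose that the storage nodes encode $C$ and that all triggers and writers are
$0$. If $C$ is halted, no trigger reads two $1$s, and (\ref{Fu})--(\ref{Fp})
show that no storage node, trigger or writer changes again.

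Otherwise let $\tau$, applied at cell $k$, take $C$ to $C'$. Write $(X;u,v)$
for the situation in which the storage nodes encode $X\in\{C,C'\}$,
$u^k_\tau=u$, $v^k_\tau=v$, and all other triggers and writers are $0$. With
$z$ the current value of $z^k_0$, we claim that one timestep acts as follows:
\[
\begin{array}{ll}
(C;0,0)\to(C;z,0), \qquad & (C;1,0)\to(C;z,1),\\
(X;u,1)\to(C';z,u),       & (C';1,0)\to(C';0,1).
\end{array}
\]

{\em Storage nodes.} The trigger sum in (\ref{Fp}) is $0$ or $1$, and
$3\bar p=\pm\frac32$. So $p$ keeps its value unless $v=1$ and
$\chi(v^k_\tau,p)\neq0$. In that case it becomes $1$ if $\chi=+1$ and $0$ if
$\chi=-1$. When $v=1$, this turns the encoding of either $C$ or $C'$ into that
of $C'$.

{\em Writers.} The middle term of (\ref{Fv}) has absolute value at most
$6<\frac{13}{2}$. The last term is zero for $v^k_\tau$ and is never positive.
So $v^k_\tau$ becomes $u$ and the other writers remain $0$.

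{\em The trigger $u^k_\tau$.} If $z=0$, its field is at most
$\frac12+13-14<0$. If $z=1$, its field is positive exactly when $v=1$ or $X=C$,
since the head has left cell $k$ in $C'$.

{\em Other triggers.} Their writers are $0$, so their fields are negative
unless they read two $1$s. This happens only if $X=C'$, and only in a block
adjacent to $k$. In the listed cases with $X=C'$ we have $u+v\geq1$, so the
field is then at most $\frac12-1<0$.

This proves the claim. The only situation not listed is $(C';0,0)$, where the
argument starts again with $C'$. The first assertion follows. For the second,
$(C;0,0)$ is left as soon as $z=1$, and two timesteps after that the storage
nodes encode $C'$. From then on, two consecutive timesteps with $z=0$ lead to
$(C';0,0)$ if it has not already been reached.
\end{proof}

Each ring acts as a reduction gear. It exerts little force on the clock that
drives it, but $m$ of its nodes together exert a large force on a node of the
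next clock. This allows the same weights to be used in every block.

\begin{lemma}\label{LemGear}
Let $(\theta_0,\theta_1)=(-1,+1)$. Then each $z^k_0$ is infinitely often $1$,
and infinitely often $0$ at two consecutive timesteps. Moreover, $z^n_0=0$ at
all times $t<(m/2)^n$.
\end{lemma}

\begin{proof}
Say that a clock or ring with $L$ nodes ($L=2$ or $2m$) has {\bf phase}
$\varphi\in\mathbb{Z}$ if its barred values are positive at all subscripts $j$
with $\varphi-L\leq j<\varphi$. The phase determines all values. At time $0$
every clock and ring has phase $0$. We show by induction on $t$ that clock $k$
and ring $k$ can be given phases $\psi_k(t)$ and $\varphi_k(t)$, each growing
by $0$ or $1$ per timestep, such that $\psi_0(t)=t$ and, for $k\geq1$,
\begin{enumerate}
\item[(a)] $\psi_{k-1}-\varphi_k\in\{0,1\}$;
\item[(b)] if $\varphi_k=am+b$ with $0\leq b<m$, then either $\psi_k=a$, or
$\psi_k=a+1$ and $b>m/2$.
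\end{enumerate}

Assume this at time $t$. In a ring that has a phase, the sequence
$s_0,\ldots,s_{2m-1}$ changes value at most once. The alternating sum in
$\Lambda^k_i$ thus splits into at most two parts, each of absolute value at
most $\frac12$. With Lemma \ref{LemLogic}, this gives $|\Lambda^0_i|\leq2$ and
$|\Lambda^k_i|\leq16$.

{\em The motor.} By (\ref{Fmotor}), the new $\bar z^0_1$ is the old
$\bar z^0_0$, and the new $\bar z^0_0$ is the old $-\bar z^0_1=\bar z^0_{-1}$.
The phase therefore grows by one.

{\em Ring $k$.} By (\ref{Fring}), $\bar s^k_j$ takes the majority sign of
$\bar s^k_{j-1}$, $\bar s^k_{j+1}$ and $\bar z^{k-1}_j$. This holds for every
integer $j$, because $2m\equiv2\pmod4$, so that adding $2m$ to $j$ negates all
four quantities. Write $\varphi=\varphi_k(t)$ and $\psi=\psi_{k-1}(t)$, and
consider the $2m$ subscripts $\varphi-2m<j\leq\varphi$. If $j<\varphi-1$, both
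ring neighbours are positive, so the node stays positive. If $j=\varphi-1$ or
$j=\varphi$, the ring neighbours disagree, so the node copies
$\bar z^{k-1}_j$. By (a), $\bar z^{k-1}_{\varphi-1}$ is positive, and
$\bar z^{k-1}_\varphi$ is positive exactly when $\psi=\varphi+1$. Hence
$\varphi_k(t+1)=\psi_{k-1}(t)$.

{\em Clock $k\geq1$.} Formula (\ref{Fclock}) extends to every integer $i$ if we
put $\Lambda^k_{i+2}=-\Lambda^k_i$. Consider the subscripts $a-1$ and $a$. For
$i=a-1$, the ring sum is $m/2$ and $\bar z^k_{a-1}>0$, so this node stays
positive. For $i=a$, the field is
\[
(b-m/2)+34\bar z^k_a+\Lambda^k_a .
\]
If $\psi_k=a+1$, then $b>m/2$ and the field exceeds $17-16$, so the phase stays
$a+1$. If $\psi_k=a$, the new phase is $a$ or $a+1$. It is $a$ when $b<m/2$, as
the field is then below $-17+16$. It is $a+1$ when $b=m-1$, as the field is
then at least $33.5-17-16>0$. So the clock advances only when $b>m/2$, and has
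advanced by the time the ring reaches phase $(a+1)m$. This preserves (b).
Finally, (a) is preserved because
$\psi_{k-1}(t+1)-\varphi_k(t+1)=\psi_{k-1}(t+1)-\psi_{k-1}(t)$.

The induction is complete. Since $\varphi_k\geq\psi_{k-1}-1$ and
$\psi_k\geq\lfloor\varphi_k/m\rfloor$, every $\psi_k$ tends to infinity, and it
does so without skipping a value. We have $z^k_0=1$ exactly when
$\psi_k\equiv1$ or $2\pmod4$, which gives the first assertion. Also (a) and (b)
imply $\psi_k\leq2\varphi_k/m\leq2\psi_{k-1}/m$. Thus
$\psi_n(t)\leq(2/m)^nt$, which gives the second.
\end{proof}

A robot exerts no force on itself, so we next remove the weights $w_{ii}$.
Replace each node $i$ outside the motor by two {\bf twins}, with the same
initial value and with bias $2b_i$, joined by weight $2w_{ii}$. Multiply the
motor biases by four. Between copies of distinct nodes $i$ and $j$, use weight
$w_{ij}$, $2w_{ij}$ or $4w_{ij}$ according as neither, one or both are motor
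nodes. While all twins agree, each twin has twice its original field and each
motor node four times its original field. So twins always agree, the run is
unchanged, and all fields along it are nonzero integers. From now on, $w_{ij}$,
$b_i$ and $F$ refer to this new network. Its weights and biases are integers,
and the weights between the motor nodes are $20\theta_0$ and $20\theta_1$.

Our team has one robot for each node, and two further robots in each block,
called its {\bf anchors}. The {\bf role} of a robot in block $k$ consists of
its name within the block, the parity of $k$, and whether $k$ is $0$, $1$, $n$
or none of these. The number $\omega$ of roles depends only on $M$. Two robots
in the same or adjacent blocks have different roles. A bias is determined by
the role of its node. For given $\theta_0,\theta_1$, a weight is determined by
the two roles and the difference of the block numbers.

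Let $R$ be large, and now put $P=\lceil3R/5\rceil$. A {\bf layout} assigns to
each role $\rho$ a point $o_\rho\in\{0,\ldots,\lfloor R/10\rfloor\}^2$. The
{\bf home} of the robot with role $\rho$ in block $k$ is $kP\ee+o_\rho$. A
network state is {\bf represented} by placing each anchor at its home and the
robot of node $i$ at its home plus $x_i\ee$. The environment is a blank
rectangle with a margin of $3R$ squares around the homes.

A {\bf contact} is a tuple $(l,\rho,\rho',\delta)$ in which $l\in\{-1,0,1\}$,
$\rho\neq\rho'$ are roles, and $\delta\in\mathbb{Z}^2$ has Manhattan norm at
most two. We identify it with its reverse $(-l,\rho',\rho,-\delta)$. Its
{\bf length} is
\[
|\,lP\ee+o_{\rho'}-o_\rho+\delta\,|^2 ,
\]
which is less than $R^2$. Suppose that a network state is represented, and that
robot $i$ evaluates the candidate at displacement $y$ from its home. If robot
$j$ is in the same or an adjacent block, its squared distance from the
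candidate is the length of a contact with $\delta=x_j\ee-y$, where $x_j=0$ for
anchors. Every other robot is at distance at least $1.1R-2>R$ and contributes
nothing. Call a layout {\bf good} if the lengths of all contacts are nonzero
and distinct.

\begin{lemma}\label{LemEmbed}
For every good layout there are integer-valued potentials $V^*$ and $W^*$ of
range $R$, differing in exactly one entry and bounded by a constant that
depends only on $M$, with the following property. If $V$ and $W$ are within
$\eta=1/(6\omega)$ of $V^*$ and $W^*$, respectively, at every contact length,
then statements (1) and (2) of Result D hold for $V$ and $W$.
\end{lemma}

\begin{proof}
Let $B$ and $B'$ be large integers, chosen below. Define $V^*$ at the length of
$(l,\rho,\rho',\delta)$ to be
\begin{enumerate}
\item $-w_{ij}$, if $\delta=0$ and $(l,\rho,\rho')$ describes two nodes $i,j$,
where the weight is taken with $\theta_0=\theta_1=+1$;
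\item $-B$ for $\delta=0$ and $-B-2b_i$ for $\delta=-\ee$, if $l=0$, $\rho$ is
the role of a node $i$, and $\rho'$ is that of the first anchor of its block;
\item $-B'$, if $l=0$, $\delta=0$, and the roles are those of the two anchors
of a block.
\end{enumerate}
All other entries are $0$. This is well defined because the layout is good. Let
$W^*$ equal $V^*$, except that the entry in item 1 for the two motor nodes is
$+20$ instead of $-20$. Only the motor robots ever use this entry.

Give each robot either $V^*$ or $W^*$, in any way. Put $\theta_i=-1$ if the
robot of $z^0_i$ has $W^*$, and $\theta_i=+1$ otherwise. Suppose that a state
in the run of the network is represented. For the robot of node $i$, both
displacements $0$ and $\ee$ are candidates, and
\[
\Phi(\ee)-\Phi(0)=-2b_i+\sum_jw_{ij}\bigl([x_j=0]-[x_j=1]\bigr)=-2F(x_i).
\]
This is a nonzero integer. Both of these candidates receive the term $-B$, and
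no other candidate does. Choose $B$ so large that both beat all other
candidates by at least $1$. Then choose $B'$ so large that, for each anchor,
staying beats every move by at least $1$. Each sum $\Phi$ has fewer than
$3\omega$ terms in range, so $B$ and $B'$ depend only on $M$. Thus every robot
chooses, by a margin of at least $1$, the square that represents the next state
of the network.

Replacing $V^*,W^*$ by $V,W$ changes each value of $\Phi$ by less than
$3\omega\eta=\frac12$, so it changes no choice. No contact has length zero, so
no robot ever occupies either of the two squares belonging to another. In
particular there are no collisions, and the team follows the network forever.

Given an input of $M$, represent the initial state of the network. Take as
target the square that represents value $1$ for one twin of $p^1_{q_{acc}}$.
The layout is fixed along with $V$ and $W$, so this instance can be constructed
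in logarithmic space. If $M$ does not accept, then by Lemma \ref{LemLogic} the
target is not reached under any assignment of controllers. If $M$ accepts, then
by Lemmas \ref{LemLogic} and \ref{LemGear} it is reached when the robot of
$z^0_0$ has $\kappa_W$ and all others have $\kappa_V$. Together with Lemma
\ref{LemUpper}, this proves statement (1) for both problems.

For statement (2), keep this assignment and take as target the square that
represents value $1$ for one twin of $z^n_0$. By Lemma \ref{LemGear} it is
reached, but not before time $(m/2)^n$. We have $|T|=\Theta(n)$ and, for the
fixed range $R$, $|E|=O(n)$.
\end{proof}

\begin{lemma}\label{LemLayouts}
For each $\beta\in(0,1)$ and all sufficiently large $R$, there are at least
$R^{2-\beta}$ good layouts whose sets of contact lengths are pairwise disjoint.
\end{lemma}

\begin{proof}
Choose the points $o_\rho$ independently and uniformly. The length of a contact
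is a quadratic polynomial in their coordinates. The variables that occur in it
determine $\{\rho,\rho'\}$. Once these two roles are ordered, the coefficients
of the linear terms in $o_{\rho'}$ determine $lP\ee+\delta$, and hence $l$ and
$\delta$, as $P>4$. So distinct contacts have distinct nonzero polynomials. The
number of contacts is constant, and the Schwartz--Zippel lemma shows that the
layout is good with probability $1-O(1/R)$.

For each $d\leq R^2$ there are $O(R^{\beta/2})$ lattice points of squared norm
$d$. Conditioning on $o_\rho$, we see that a given contact has length $d$ with
probability $O(R^{-2+\beta/2})$. Suppose that fewer than $R^{2-\beta}$ layouts
have been selected so far. They use $O(R^{2-\beta})$ lengths, so a random
layout shares a length with them with probability $O(R^{-\beta/2})$. For large
$R$, some good layout therefore shares none, and it can be selected next.
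\end{proof}

\begin{result}{D}
For fixed $\sigma>0$ and Gaussian perturbations $V,W$ of potentials of range
$R$ with values in $[-1,1]$, the following hold with probability at least
$1-\exp(-R^{2-o(1)})$: (1) $\Ver_1(\kappa_V,\kappa_W)$ and
$\Des(\kappa_V,\kappa_W)$ are PSPACE-complete, and (2) a team with one
$\kappa_W$ robot can need $2^{\Omega(|T|)}$ timesteps to reach its target when
$|E|=O(|T|)$. Both also hold for a fixed pair of integer-valued potentials that
differ in one entry.
\end{result}

\begin{proof}
Fix $\beta\in(0,1)$ and take the layouts of Lemma \ref{LemLayouts}. For each of
them, the hypothesis of Lemma \ref{LemEmbed} asks a constant number of
independent $N(0,\sigma^2)$ variables to lie in intervals of length $2\eta$.
The centres of these intervals are bounded independently of $R$, $V_0$ and
$W_0$. The hypothesis therefore holds with probability at least some $p_0>0$
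that depends only on $\sigma$ and $M$. Different layouts involve disjoint sets
of entries, so the probability that it fails for all of them is at most
$\exp(-p_0R^{2-\beta})$. As $\beta$ was arbitrary, the stated bound follows.
For the last assertion, take $V=V^*$ and $W=W^*$ for any one good layout.
\end{proof}

\end{document}
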